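\documentclass[letterpaper]{article}
\usepackage{natbib}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}

\title{Strong Maximum Circulations: A Short Proof via the Duality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Atkinson, Ganz, Hochbaum, and Orlin aggregate pairwise votes by deleting a
\emph{strong maximum circulation} from the vote graph. They prove that the
resulting partial order is unique, that strong complementary slackness
characterizes these circulations, and that, for rational capacities, one
perturbed minimum cost flow problem finds such a circulation. We give a short
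proof of all three statements. With rational capacities, an optimal
primal-dual pair of the perturbed problem has a duality gap in the original
problem that is smaller than the perturbation $\epsilon$. For a basic pair
the gap is also an integer multiple of $\epsilon$, so it is zero. Letting
$\epsilon$ tend to zero extends uniqueness and the characterization to real
capacities. The proof uses only textbook properties of network flows. In
particular, it does not use the Goldman--Tucker theorem.
\end{abstract}

\section{Introduction}

When voters compare alternatives two at a time, their votes may form cycles,
and then no ranking agrees with all of them. \citet{AGHO} propose to regard
each cycle as a tie. They cancel as many votes as possible along cycles, which
amounts to deleting a \emph{maximum circulation} from the graph of votes, and
they rank the alternatives by the votes that survive. Different maximum
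circulations can leave different rankings. They therefore select a
\emph{strong} one, which leaves surviving votes on the largest number of arcs.

Their main result has four parts. The first three hold for arbitrary positive
real vote weights.
\begin{enumerate}
\item All strong maximum circulations leave the same partial order.
\item This order is the union of the orders left by all maximum circulations.
\item A circulation is a strong maximum circulation exactly when it satisfies
\emph{strong complementary slackness} with some vector of node potentials. We
call such a vector a \emph{certificate}.
\item For rational weights, one perturbed minimum cost flow problem yields
both a strong maximum circulation and a certificate.
\end{enumerate}
We reprove these statements, with the same perturbation and the same running
time (Theorem~\ref{thm:main}). We do not revisit their separate results on
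Kemeny's method and on minimum maximal circulations.

The original proof has three stages. Parts 1 and 2 come from a short argument
that averages maximum circulations, one for each arc that can survive. The
existence of a certificate in part 3 is deduced from the strict
complementarity theorem of \citet{GoldmanTucker}. Part 4 takes the most work.
The averaged circulation is embedded in the perturbed problem and compared
with the computed one, first to show that the latter is maximum and then to
show that it is strong. The averaged circulation is then shown to be optimal
for the perturbed problem as well, so that the certificate can be checked on
it and carried back.

We replace the three stages by one estimate. The perturbation moves
capacities by $\epsilon$ and profits by $\delta=1/(m+1)$, where $m$ is the
number of arcs. Each arc contributes to the duality gap of the original
problem a \emph{product} of an error in flow and an error in profit. The gap
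is therefore at most $m\delta\epsilon<\epsilon$, and integrality forces it to
vanish. This produces a certificate before anything is known about strong
circulations, and all four parts can be read from that certificate.

The perturbed problem and the notion of strong complementary slackness are
due to \citet{AGHO}. Our Lemma~\ref{lem:cert} is the easy direction of their
characterization (their Theorem~1), with its consequences spelled out. The
dual objective is the ``agony'' of \citet{Gupte}. The principle that a small
enough violation of complementary slackness implies exact optimality for
integer data is classical \citep[see][]{BertsekasEckstein,GoldbergTarjan}.
The closest statement of this kind that we know is Theorem~3 of
\citet{Becker}: a spanning tree that is optimal after a small perturbation of
both demands and costs is also optimal for the original data. That statement
would not suffice here, because recomputing the flow from the original data
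can destroy strongness (Subsection~\ref{sec:example}). Our contribution is the
direct argument that the perturbed flow and potentials are \emph{themselves}
optimal for the original problem.

There are other routes to parts of the result. A folklore technique starts
from an unperturbed optimum and finds the strongly connected components of
the residual arcs of zero reduced cost. It then adjusts the flow within the
components and the potentials between them. Each adjustment needs its own
construction and step size, and our proof needs neither. Recently,
\citet{BenAmeur} gave a dual description of the coordinates that are positive
in every optimum over an integral truncated cone. For unit capacities this
describes the arcs that never survive, but it does not concern the
perturbation algorithm.

Section~\ref{sec:prelim} fixes notation and lists the standard facts that we
use. Section~\ref{sec:gap} introduces the duality gap and shows what a single
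certificate implies. Section~\ref{sec:flow} obtains a certificate and proves
the theorem.

\section{Background and Preliminaries}\label{sec:prelim}

\noindent\textbf{Vote graphs and circulations.}
A \emph{vote graph} is a directed graph $G=(V,A)$ with $n$ nodes and $m\ge1$
arcs, without loops or parallel arcs (opposite arcs are allowed). Each arc
$a=(i,j)$ has a real capacity $q_a>0$, the weight of the votes for $i$ over
$j$. A \emph{circulation} is a vector $\bx$ with $\mathbf 0\le\bx\le\bq$ whose
inflow equals its outflow at every node. It is \emph{maximum} if it maximizes
$|\bx|=\sum_a x_a$. An arc is \emph{full} if $x_a=q_a$, and $A(\bq-\bx)$
denotes the set of arcs that are not full. The order \emph{induced} by a
maximum circulation $\bx$ is the transitive closure of $A(\bq-\bx)$.

\medskip
\noindent\textbf{Strong circulations and certificates.}
A maximum circulation is \emph{strong} if it maximizes $|A(\bq-\bx)|$ among
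maximum circulations. We write $A^*$ for the union of the sets $A(\bq-\bx)$
over all maximum circulations $\bx$. Given potentials $\by\in\mathbb R^V$,
the \emph{reduced profit} of $a=(i,j)$ is
\[
r_a=1-y_i+y_j .
\]
We say that $\by$ \emph{certifies} a circulation $\bx$ if the pair satisfies
strong complementary slackness, that is, if for every arc $a$
\begin{equation}\label{eq:scs}
x_a=0\ \Rightarrow\ r_a\le0,\qquad
0<x_a<q_a\ \Rightarrow\ r_a=0,\qquad
x_a=q_a\ \Rightarrow\ r_a>0 .
\end{equation}

\medskip
\noindent\textbf{Network flows.}
Consider any network with capacities $u_e\ge 0$ and profits $c_e$, and the
problem of finding a circulation $\bff$ that maximizes $\sum_e c_ef_e$. This
is a minimum cost flow problem with costs $-c_e$. An \emph{optimal pair}
consists of an optimal flow $\bff$ and the node potentials $\by$ of an optimal
dual solution. We use three textbook facts, the last only for irrational
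capacities.

\begin{enumerate}
\item[(F1)] \emph{Optimality} \citep[Chapter 9]{AMO}. Optimal pairs exist. A
circulation $\bff$ and a vector $\by$ form an optimal pair if and only if, for
every arc $e=(i,j)$, we have $f_e=u_e$ when $c_e-y_i+y_j>0$ and $f_e=0$ when
$c_e-y_i+y_j<0$.

\item[(F2)] \emph{Integrality} \citep[Chapter 19]{Schrijver}. Suppose that all
capacities lie in $\epsilon\mathbb Z$ and all profits lie in
$\delta\mathbb Z$, where $\epsilon,\delta>0$. Then every optimal pair is a
convex combination of optimal pairs with flows in $\epsilon\mathbb Z$ and
potentials in $\delta\mathbb Z$. (This is total unimodularity of the incidence
matrix, applied to the primal and dual optimal sets.)

\item[(F3)] \emph{Bases} \citep[Chapter 11]{AMO}. Some optimal pair arises from
a \emph{basis}, meaning a rooted spanning forest together with a choice of
flow $0$ or $u_e$ on each other arc. The flows on the forest are determined by
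conservation. The potentials are determined by $y_i=0$ at the roots and
$c_e-y_i+y_j=0$ on the forest.
\end{enumerate}

For integer profits of absolute value at most $C$, the algorithm of
\citet{GoldbergTarjan} finds an optimal flow in a network with $n$ nodes and
$O(m)$ arcs in $O(nm\log(n^2/m)\log(nC))$ operations, where each logarithm is
taken to be at least $1$. One Bellman--Ford computation then gives optimal
potentials in $O(nm)$ operations.

\section{Strong Maximum Circulations and the Duality Gap}\label{sec:gap}

Write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. For any circulation $\bx$ and
any $\by$, conservation of flow gives $\sum_a r_ax_a=|\bx|$. Hence the
\emph{duality gap} can be written in two ways:
\begin{equation}\label{eq:gap}
\Gamma(\bx,\by)\;:=\;\sum_{a\in A}q_ar_a^+-|\bx|
\;=\;\sum_{a\in A}\bigl[(q_a-x_a)\,r_a^+ + x_a\,r_a^-\bigr]\;\ge\;0 .
\end{equation}
Every term in brackets is nonnegative. So the gap is zero exactly when
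$r_a\le0$ on all arcs with $x_a<q_a$ and $r_a\ge0$ on all arcs with $x_a>0$.
Comparing with (\ref{eq:scs}) gives the following.

\begin{observation}\label{obs:cert}
The vector $\by$ certifies $\bx$ if and only if $\Gamma(\bx,\by)=0$ and
$r_a>0$ on every full arc.
\end{observation}

One certified circulation is enough to describe all strong maximum
circulations.

\begin{lemma}\label{lem:cert}
Suppose that $\by$ certifies some circulation $\bx^*$. Then
$A^*=\{a:r_a\le0\}$, and the following are equivalent for every circulation
$\bx$:
\begin{enumerate}
\item[(i)] $\bx$ is a strong maximum circulation;
\item[(ii)] $\bx$ is maximum and $A(\bq-\bx)=A^*$;
\item[(iii)] $\by$ certifies $\bx$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=\{a:r_a\le0\}$. Since $\Gamma(\bx^*,\by)=0$, every circulation $\bx$
satisfies $|\bx^*|-|\bx|=\Gamma(\bx,\by)\ge0$. Thus $\bx$ is maximum if and
only if $\Gamma(\bx,\by)=0$. In that case $A(\bq-\bx)\subseteq S$, and by
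Observation~\ref{obs:cert} equality holds exactly when $\by$ certifies $\bx$.
Equality does hold for $\bx^*$. Therefore $A^*=S$, and a maximum circulation
is strong exactly when equality holds for it.
\end{proof}

\section{Obtaining a Certificate from One Flow Problem}\label{sec:flow}

\subsection{The Gap of the Perturbed Optimum}

Let $\delta=1/(m+1)$ and $0<\epsilon<\min_a q_a$. Following \citet{AGHO}, we
split each arc $a$ into two parallel copies. The first has capacity
$q_a-\epsilon$ and profit $1$, and the second has capacity $\epsilon$ and
profit $1-\delta$. With flows $w_a$ and $v_a$ on the two copies, the problem
is
\begin{align}
\max\quad&\sum_{a\in A}\bigl[w_a+(1-\delta)v_a\bigr]
   \tag{$P_\epsilon$}\label{eq:P}\\
\text{subject to}\quad&\bx=\bw+\bv\ \text{ conserves flow at every node},
   \nonumber\\
&0\le w_a\le q_a-\epsilon,\quad 0\le v_a\le\epsilon\qquad\forall a\in A.
   \nonumber
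\end{align}

\begin{lemma}\label{lem:key}
Let $((\bw,\bv),\by)$ be an optimal pair for \eqref{eq:P}, and let
$\bx=\bw+\bv$. Then $r_a>0$ on every full arc, and
\[
0\le\Gamma(\bx,\by)<\epsilon .
\]
\end{lemma}

\begin{proof}
We apply (F1) to the two copies of $a$, whose reduced profits are $r_a$ and
$r_a-\delta$. If $a$ is full, then $v_a=\epsilon>0$, so $r_a\ge\delta$. Next
consider the bracketed term of $a$ in (\ref{eq:gap}), which is zero when
$r_a=0$.
\begin{itemize}
\item If $r_a<0$, then $w_a=v_a=0$, and the term is zero.
\item If $r_a>\delta$, then $w_a+v_a=q_a$, and the term is zero.
\item If $0<r_a\le\delta$, then $w_a=q_a-\epsilon$, and the term is
$(q_a-x_a)r_a\le\epsilon\delta$.
\end{itemize}
Summing over the arcs gives $\Gamma(\bx,\by)\le m\delta\epsilon<\epsilon$.
\end{proof}

\begin{lemma}\label{lem:zero}
\leavevmode
\begin{enumerate}
\item[(a)] If $L\bq$ is integral for a positive integer $L$, and
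$\epsilon=\delta/L$, then $\by$ certifies $\bx=\bw+\bv$ for every optimal pair
of \eqref{eq:P}.
\item[(b)] For arbitrary positive real $\bq$, some circulation has a
certificate.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:key} and Observation~\ref{obs:cert}, an optimal pair gives a
certificate as soon as its gap $\Gamma=\sum_aq_ar_a^+-|\bx|$ is zero.

(a) Here $\epsilon<1/L\le\min_aq_a$, the capacities of \eqref{eq:P} lie in
$\epsilon\mathbb Z$, and its profits lie in $\delta\mathbb Z$. The gap is a
nonnegative convex function of $(\bx,\by)$, so by (F2) we may assume that the
flows lie in $\epsilon\mathbb Z$ and the potentials in $\delta\mathbb Z$. Then
$r_a\in\delta\mathbb Z$, and so
$q_ar_a^+\in(\delta/L)\mathbb Z=\epsilon\mathbb Z$. Hence
$\Gamma\in\epsilon\mathbb Z$. Since $0\le\Gamma<\epsilon$, the gap is zero.

(b) There are finitely many bases, so by (F3) one basis is optimal for a
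sequence of values $\epsilon\to0$. Its potentials do not depend on $\epsilon$,
and its flows are fixed integer combinations of the capacities $q_a-\epsilon$
and $\epsilon$. Thus $\Gamma=\alpha+k\epsilon$ for a fixed real $\alpha$ and a
fixed integer $k$. Along the sequence, $0\le\alpha+k\epsilon<\epsilon$. Taking
the limit gives $\alpha=0$, and then $k=0$.
\end{proof}

\subsection{The Main Theorem}

The theorem below contains Corollaries 2--4, Theorem~1, and Lemma~3 of
\citet{AGHO}.

\begin{theorem}\label{thm:main}
Let $G$ be a vote graph with positive real capacities $\bq$.
\begin{enumerate}
\item The set $A^*$ is acyclic, and a maximum circulation $\bx$ is strong if
and only if $A(\bq-\bx)=A^*$. Hence all strong maximum circulations induce the
same partial order $A^{SP}$.
\item The order $A^{SP}$ is the union of the orders induced by all maximum
circulations. In particular, no two of these orders rank a pair of
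alternatives in opposite ways.
\item A circulation is a strong maximum circulation if and only if it
satisfies strong complementary slackness with some $\by$.
\item Suppose that $\bq$ is rational with common denominator $L$, and let
$\epsilon=1/((m+1)L)$. For every optimal pair $((\bw,\bv),\by)$ of
\eqref{eq:P}, the flow $\bw+\bv$ is a strong maximum circulation, $\by$
certifies it, and $A^*=\{a:v_a=0\}$. Such a pair can be found in
$O(nm\log(n^2/m)\log n)$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:zero}, some $\by$ certifies some circulation, so
Lemma~\ref{lem:cert} applies.

1. Every arc $(i,j)\in A^*$ has $r_{ij}\le0$, that is, $y_i\ge y_j+1$. So $A^*$
is acyclic. The rest is the equivalence of (i) and (ii).

2. For every maximum circulation $\bx$ we have $A(\bq-\bx)\subseteq A^*$, with
equality when $\bx$ is strong. Take transitive closures.

3. The vector $\by$ certifies every strong maximum circulation. Conversely, a
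circulation with any certificate is a strong maximum circulation, by
Lemma~\ref{lem:cert} applied to that certificate.

4. Now let $\by$ be the potentials of the given pair. They certify $\bw+\bv$
by Lemma~\ref{lem:zero}(a). By Lemma~\ref{lem:cert}, $\bw+\bv$ is a strong
maximum circulation and $A^*=\{a:r_a\le0\}$. If $a\in A^*$, then
$r_a-\delta<0$, so $v_a=0$ by (F1). Any other arc is full, so $v_a=\epsilon$.
Finally, multiplying the profits by $m+1$ turns them into the integers $m+1$
and $m$. The bound follows from Section~\ref{sec:prelim} with $C=m+1\le n^2$.
\end{proof}

\subsection{An Example}\label{sec:example}

We use the four-node example of \citet{AGHO}. Its five arcs have capacity $1$
and form the cycles 1-2-3-1 and 1-4-3-1, which share the arc $(3,1)$. A
maximum circulation sends $s$ units around the first cycle and $1-s$ around
the second, and it is strong exactly when $0<s<1$. So neither optimal vertex
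of the unperturbed problem is strong.

With $\epsilon=\delta=1/6$, the optimal flows of \eqref{eq:P} are those with
$1/6\le s\le5/6$. The potentials $\by=(2,1,0,1)$ give $r_{31}=3$ and $r_a=0$
on the other arcs. The gap is $3-3=0$, and $A^*$ consists of the four arcs
other than $(3,1)$.

\section{Conclusion}

The uniqueness of the strong partial order, its optimality conditions, and
the correctness of the perturbation algorithm for rational capacities all
follow from the inequality $m\delta\epsilon<\epsilon$. The perturbed problem
thus proves the existence of a certificate as well as computing one.

For rational capacities, the same estimate also gives the case of the
Goldman--Tucker theorem on which the original proof relies. Keep
$\epsilon=\delta/L$, and split each arc into three copies with capacities
$\epsilon$, $q_a-2\epsilon$, $\epsilon$ and profits $1+\delta$, $1$,
$1-\delta$. By (F1), an arc with $|r_a|>\delta$ contributes nothing to the
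gap, and any other arc contributes at most $\epsilon\delta$. So the gap
vanishes as in Lemma~\ref{lem:zero}(a). Full arcs again have $r_a\ge\delta$,
and now arcs with no flow have $r_a\le-\delta$. One flow computation therefore
gives a strictly complementary pair for the maximum circulation problem.

\end{document}
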